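\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\ar}{ar}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Binary Input-Redundancy Weights\\ of Long MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An MDS code of length $n$ over $\F_{2^b}$ is expanded into bits by arbitrary bases, and its words are counted by their numbers of ones in the information and in the redundancy. We assume that $n$ is large, that $b\leq e^{\sqrt n}$, that the rate is bounded away from $0$ and $1$, and that the two relative weights lie in an explicit region, away from its boundary. If the rate exceeds $1/2$ by a constant, this enumerator is a sum of at most four Krawtchouk terms, up to an exponentially small fraction of the binomial value. At lower rates, it is the binomial value times a factor which is, asymptotically, locally periodic with mean one. The same holds for every coset. The region cannot be enlarged: outside its closure we find the largest possible growth exponent, and it exceeds the binomial one. As an application, we obtain the asymptotic information--bit error rate of undetected errors on a binary symmetric channel above a sharp noise threshold.
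\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{odes} over $\F_q$, with $q=2^b$, are usually transmitted bit by bit. The probability of an error pattern then depends on its number of wrong bits, so the information--bit error rate (iBER) is governed by a binary weight enumerator. For a maximum-distance-separable (MDS) code, however, the available formulae count symbols. Lobillo, Navarro and G\'omez-Torrecillas \cite[Theorem 6]{LNG} compute the input-redundancy weight enumerator (IRWE) $A^i_j$, the number of codewords with $i$ non-zero information symbols and $j$ non-zero redundancy symbols. They approximate the iBER by treating all wrong values of a symbol as equally likely. Symbol weights are studied for arbitrary partitions in \cite{KM}, and for cosets in \cite{DMP}.

The binary enumerator depends on the code and on the basis of $\F_q$ over $\F_2$. It has been computed for some short Reed--Solomon (RS) codes \cite{PA} and for very small redundancy \cite{KL88}. In general, one replaces it by an ensemble average, which is close to a binomial distribution; see Retter \cite{Retter} and, for the IRWE, El-Khamy and McEliece \cite{KM}. The average does not describe a prescribed code. Classical estimates for a single code, such as \cite{KrLi}, rest on the binary dual distance, for which the MDS property guarantees only a vanishing fraction of the length. The closest result to ours is due to Samorodnitsky \cite[Proposition 1.4]{Sam}, see also \cite{HSS}. For doubly transitive binary codes of length $N$ and rate $R$, it bounds the weight distribution from above by $2^{o(N)}$ times the binomial one, at relative weights between $1-2^{R-1}$ and $2^{R-1}$.

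Here we carry the computation of the IRWE from symbols to bits, for each long MDS code and each choice of bases. Let $\code$ be an $[n,k]$ MDS code over $\F_q$, and put $r=n-k$ and $R=k/n$. We fix a basis for each coordinate and regard $\code$ as a subspace of $\F_2^N$, where $N=nb$. Its binary dual is $\code^\perp$. The general results use only that $\code$ is $\F_2$-linear and projects bijectively onto any $k$ symbols. The first $N_1=kb$ bits are the information part and the last $N_2=rb$ bits are the redundancy part; $a(\ell)\in\{1,2\}$ is the part containing the bit $\ell$. A word $z$ has $|z|$ ones, and $w(z)=(w_1(z),w_2(z))$ lists the number of ones in each part. For $v\in\F_2^N$, set
\[
B^i_j(v)=\#\{z\in v+\code : w(z)=(i,j)\},\qquad
\bar B^i_j=q^{-r}\binom{N_1}{i}\binom{N_2}{j}.
\]
Thus $B^i_j(0)$ is the binary IRWE. Let $h$ be the binary entropy, let $h_\infty(x)=-\log_2\max(x,1-x)$, and define
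\[
\Lambda(p)=R\,h_\infty(p_1)+(1-R)\,h_\infty(p_2)-(1-R),\qquad
\Omega_\delta=\{p\in[\delta,1-\delta]^2:\Lambda(p)\geq\delta\}.
\]
On the diagonal, $\Lambda>0$ is the interval $(1-2^{R-1},2^{R-1})$ met above. For the asymptotic estimates we fix $\delta>0$ and an integer $s\geq1$, and assume
\begin{equation}\label{hyp}
\frac1{s+1}+\delta\leq R\leq 1-\delta,\qquad b\leq e^{\sqrt n}.
\end{equation}
Any rate in $(0,1)$ is covered by some $\delta$ and $s$. The letter $c$ denotes a positive constant which may change from line to line. It depends only on $\delta$ and $s$, as do the constants in $O(\cdot)$, and $n$ is large in terms of $\delta$ and $s$.

Our main result, Theorem \ref{main}, applies under \eqref{hyp} when $(i/N_1,j/N_2)\in\Omega_\delta$. For $s=1$ it gives a formula for each $B^i_j(v)$ with error $O(e^{-cn})\bar B^i_j$. For any $s$ it shows that $B^i_j(v)/\bar B^i_j$ has local period $2^s$ and mean one, up to $O(N^{-1/2})$; for $s>1$ we do not compute its individual values within a period. Both the region $\Lambda>0$ and the rate $1/2$ in the first formula are best possible. The constants are not optimized, and no numerical accuracy is claimed for short codes.

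Section \ref{s2} bounds the generating function by means of Samorodnitsky's inequality. Such bounds do not determine single coefficients, and the main work, in Section \ref{s3}, consists in ruling out every oscillation except congruences modulo $2^s$. Section \ref{s4} treats the weights with $\Lambda<0$, and Section \ref{s5} returns to the iBER. Standard tools are collected in the Appendix.

\section{From symbols to bits}\label{s2}

For a set $S$ of bits, let $\code_S=\code\cap\F_2^S$ be the subcode supported in $S$, and let $\nu(S)$ be its dimension. We write $x_+=\max(x,0)$. The first lemma is an instance of a standard property of supermodular functions. A comparison of this kind is applied to tensor codes in \cite{PSZ}.

\begin{lem}\label{blocks}
Let $\lambda_1,\dots,\lambda_n\in[0,1]$. Let $S$ contain each bit of the $m$-th symbol with probability $\lambda_m$, all choices being independent, and let $T$ be a sum of independent Bernoulli variables of means $\lambda_1,\dots,\lambda_n$. Then $\E\,\nu(S)\leq b\,\E(T-r)_+$.
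\end{lem}

\begin{IEEEproof}
For $\ell\notin S$, the increment $\nu(S\cup\{\ell\})-\nu(S)$ is $1$ if some codeword supported in $S\cup\{\ell\}$ has a one at $\ell$, and $0$ otherwise. So it is non-decreasing in $S$. Fix $S$ outside the $m$-th symbol, number the bits of this symbol from $1$ to $b$, and view $\nu(S)$ as a function $f(A)$ of the part $A$ of $S$ inside the symbol. Adding the elements of $A$ in order gives
\[
f(A)\leq f(\emptyset)+\sum_{\ell\in A}\bigl(f(\{1,\dots,\ell\})-f(\{1,\dots,\ell-1\})\bigr),
\]
whence $\E f(A)\leq(1-\lambda_m)f(\emptyset)+\lambda_mf(\{1,\dots,b\})$. Thus $\E\,\nu(S)$ does not decrease if the symbol is taken whole with probability $\lambda_m$ and omitted otherwise. After doing so for every $m$, the set $S$ is a union of $T$ symbols, and the MDS property gives $\nu(S)=b(T-r)_+$.
\end{IEEEproof}

\begin{thm}\label{sandwich}
Let $n$, $k$ and $b$ be arbitrary and let $\theta_1,\dots,\theta_n\in[0,1]$. Let $T$ be a sum of independent Bernoulli variables of means $\log_2(1+\theta_m)$. If $z^{(m)}$ denotes the $m$-th symbol of $z$, then
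\[
q^{(\E T-r)_+}\;\leq\;\sum_{z\in\code}\prod_{m=1}^n\theta_m^{|z^{(m)}|}\;\leq\;q^{\E(T-r)_+}.
\]
\end{thm}

\begin{IEEEproof}
The sum is at least $1$. The same sum over $\F_2^N$ equals $q^{\E T}$, and $\code$ has the largest share among its $q^r$ cosets by Lemma \ref{poisson}. This proves the lower bound.

For the upper bound we use Samorodnitsky's inequality \cite[Theorem 2.1]{Sam}, whose proof is short in this case. Give each bit its own variable, and let $F=\sum_{z\in\code}\prod_\ell\theta_\ell^{z_\ell}$. As a function of one variable $\theta$, we have $F=F_0(1+x\theta)$, with $0\leq x\leq1$ by Lemma \ref{poisson}. If $\lambda=\log_2(1+\theta)$, then $1+x\theta\leq(1+x)^\lambda$, because the right side is concave in $x$ and equality holds at $x=0,1$. Hence
\[
\log_2F\leq(1-\lambda)\log_2F|_{\theta=0}+\lambda\log_2F|_{\theta=1}.
\]
Applying this to each bit in turn, we get $\log_2F\leq\E\,\nu(S)$, with $S$ as in Lemma \ref{blocks}. That lemma gives the result.
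\end{IEEEproof}

\begin{rem}
If every $\theta_m$ is $0$ or $1$, the two bounds coincide and count the codewords supported in a given set of symbols. Inclusion--exclusion turns this case into
\[
A^i_j=\binom ki\binom rj\sum_{m=0}^{i+j}(-1)^{i+j-m}\binom{i+j}{m}q^{(m-r)_+},
\]
which is the enumerator of \cite{LNG} and \cite{KM}. The information on bits comes from the other values of $\theta$.
\end{rem}

For $p=(p_1,p_2)$, let $\Prob_p$ and $\E_p$ refer to a random word $Z$ with independent bits, where $Z_\ell=1$ with probability $p_{a(\ell)}$. The next corollary says that its syndrome is almost uniform. Results of this type for other codes are derived from Samorodnitsky's inequalities in \cite{PB}.

\begin{cor}\label{smooth}
Assume \eqref{hyp} and let $p\in\Omega_\delta$. Put $\varepsilon_a=|1-2p_a|+\delta/4$ and $\varepsilon^u=\varepsilon_1^{w_1(u)}\varepsilon_2^{w_2(u)}$. Then, for every $v$,
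\[
\sum_{u\in\code^\perp\setminus\{0\}}\varepsilon^u=O(e^{-cn}),\qquad
q^r\,\Prob_p(Z\in v+\code)=1+O(e^{-cn}).
\]
\end{cor}

\begin{IEEEproof}
By Lemma \ref{poisson},
\begin{equation}\label{macw}
q^r\,\Prob_p(Z\in v+\code)=\sum_{u\in\code^\perp}(-1)^{u\cdot v}(1-2p_1)^{w_1(u)}(1-2p_2)^{w_2(u)},
\end{equation}
so the first estimate implies the second. Put $p'_a=(1-\varepsilon_a)/2\in(0,1/2)$. Since $h_\infty$ is $3$-Lipschitz, $\Lambda(p')\geq\delta/2$. Apply Theorem \ref{sandwich} with $\theta=p'_a/(1-p'_a)$ on part $a$. Then $\log_2(1+\theta)=h_\infty(p'_a)$, so $\E T\geq r+\delta n/2$ and $\Prob_{p'}(Z=0)=q^{-\E T}$. By \eqref{macw},
\[
\sum_{u\in\code^\perp}\varepsilon^u=q^r\,\Prob_{p'}(Z\in\code)\leq q^{r-\E T+\E(T-r)_+}=2^{b\,\E(r-T)_+}.
\]
Finally, Lemma \ref{conc} and \eqref{hyp} give
\begin{equation}\label{tail}
b\,\E(r-T)_+\leq Ne^{-\delta^2n/2}=O(e^{-cn}).
\end{equation}
\end{IEEEproof}

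We call $S$ \emph{spanning} if $\F_2^S+\code=\F_2^N$. A random set has \emph{densities} $(\sigma_1,\sigma_2)$ if it contains each bit $\ell$ independently with probability $\sigma_{a(\ell)}$.

\begin{cor}\label{spanning}
Assume \eqref{hyp}. If $R\sigma_1+(1-R)\sigma_2\geq1-R+\delta/2$, a random set of densities $(\sigma_1,\sigma_2)$ is spanning with probability $1-O(e^{-cn})$.
\end{cor}

\begin{IEEEproof}
The codimension of $\F_2^S+\code$ is the non-negative integer $rb-|S|+\nu(S)$. By Lemma \ref{blocks}, its mean is at most $b\,\E(r-T)_+$, where $\E T\geq r+\delta n/2$. Now use \eqref{tail}.
\end{IEEEproof}

\section{Counting binary codewords}\label{s3}

We assume \eqref{hyp} throughout this section. All estimates are uniform in $v$, and each of them may also be used with $\delta/2$ in place of $\delta$. Let $W=w(Z)$ and $\im=\sqrt{-1}$. Up to explicit factors, the numbers $B^i_j(v)$ are the Fourier coefficients of
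\[
\Psi(p,\phi)=q^r\,\E_p\bigl[e^{\im\phi\cdot W}1_{v+\code}(Z)\bigr],\qquad\phi\in\mathbb R^2,
\]
where $1_{v+\code}$ is the indicator function. We must find the frequencies at which $\Psi$ can be large. Let $\|\cdot\|$ be the maximum norm, and let $\dist{\phi}{m}$ be the distance from $\phi$ to $\frac{2\pi}{m}\Z^2$. Put
\[
M=2^s,\qquad D=s+\lceil4/\delta\rceil,\qquad L=2^{D-1},
\]
so that $M$ divides $L$. We first pass to uniform averages over shortened codes. For a set $S$ of bits, let
\[
\mu(S,\phi)=\max_{z_0\in\F_2^N}\bigl|\E_{z\in z_0+\code_S}\,e^{\im\phi\cdot w(z)}\bigr|.
\]

\begin{lem}\label{reduce}
Let $p\in\Omega_\delta$, and let $S$ have densities $\sigma_a=2\min(p_a,1-p_a)\geq2\delta$. Then
\[
|\Psi(p,\phi)|\leq\E\,\mu(S,\phi)+O(e^{-cn}).
\]
Moreover, a random set of densities at least $(1-\delta/2)\sigma_a$ is spanning with probability $1-O(e^{-cn})$.
\end{lem}

\begin{IEEEproof}
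By convexity, $h_\infty(x)\leq2x$ on $[0,1/2]$. Hence $1\geq R\sigma_1+(1-R)\sigma_2\geq1-R+\delta$, and the second claim follows from Corollary \ref{spanning}.

Let $z^*$ be a most likely value of $Z$. We can generate $Z$ by choosing $S$ and then a uniform word of $z^*+\F_2^S$. If $S$ is spanning, this affine space meets $v+\code$ in a coset of $\code_S$, of conditional probability $q^{-r}$. So the spanning sets contribute at most $\E\,\mu(S,\phi)$ to $|\Psi|$. The other sets contribute at most
\[
q^r\,\Prob_p(Z\in v+\code)-\Prob(S\text{ is spanning}),
\]
which is $O(e^{-cn})$ by Corollary \ref{smooth}.
\end{IEEEproof}

We bound $\mu$ by repeated differencing. For bits $y$ and $x$, with sum $y\oplus x$ modulo two, we have the integer identities
\[
y-(y\oplus x)=-x(-1)^y,\qquad(-1)^y-(-1)^{y\oplus x}=2x(-1)^y.
\]
Hence, for subspaces $V_1,\dots,V_d$ of $\code_S$, Lemma \ref{cs} gives
\begin{equation}\label{diff}
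\bigl|\E_{z\in z_0+\code_S}\,e^{\im\phi\cdot w(z)}\bigr|^{2^d}\leq
\E\exp\Bigl(-\im\,2^{d-1}\sum_{\ell=1}^N\phi_{a(\ell)}(-1)^{z_\ell}x_{1,\ell}\cdots x_{d,\ell}\Bigr),
\end{equation}
where $z\in z_0+\code_S$ and $x_m\in V_m$ are independent and uniform. The link between such coordinatewise products and the divisibility of weights is classical, see \cite{Ward}. Our choice of subspaces is modelled on the generalized von Neumann inequality of \cite{GT}.

\begin{lem}\label{minor}
If $p\in\Omega_\delta$, then $|\Psi(p,\phi)|\leq e^{-cN\dist{\phi}{L}^2}+O(e^{-cn})$ for all $\phi$.
\end{lem}

\begin{IEEEproof}
Take $S$ as in Lemma \ref{reduce}, and distribute its elements independently and uniformly among $S_0,\dots,S_D$. Since $2/(D+1)\leq\delta/2$, with probability $1-O(e^{-cn})$ all the sets $S\setminus(S_0\cup S_m)$, $1\leq m\leq D$, are spanning. Suppose that they are. Any word supported in $S_0$ can then be completed to a codeword by using only bits of $S\setminus(S_0\cup S_m)$. So $V_m=\code_{S\setminus S_m}$ projects onto $\F_2^{S_0}$, and so does every coset of $\code_S$.

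Apply \eqref{diff} with $d=D$. The product $x_{1,\ell}\cdots x_{D,\ell}$ vanishes unless $\ell\in S_0$, and the bits of $z,x_1,\dots,x_D$ in $S_0$ are independent and uniform. Therefore
\[
\mu(S,\phi)\leq\prod_{\ell\in S_0}\bigl(1-2^{-D}(1-\cos L\phi_{a(\ell)})\bigr)^{2^{-D}}
\leq\prod_{\ell\in S_0}\bigl(1-4^{-D}(1-\cos L\phi_{a(\ell)})\bigr).
\]
The unconditional mean of the last product is
\[
\prod_{a=1}^2\Bigl(1-\frac{\sigma_a(1-\cos L\phi_a)}{(D+1)4^D}\Bigr)^{N_a}\leq e^{-cN\dist{\phi}{L}^2},
\]
because $\sigma_a\geq2\delta$ and $N_a\geq\delta N$. Lemma \ref{reduce} completes the proof.
\end{IEEEproof}

The number $L$ grows as $p$ is allowed to approach the boundary of the region. The next lemma lets us replace it by $M$. Its second step is a simple case of the principle, due to Bri\"et and Castro-Silva \cite{BC}, that a tensor of high rank keeps a high rank under random restriction.

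\begin{lem}\label{roots}
If $p\in\Omega_\delta$ and $\alpha\in\frac{2\pi}L\Z^2\setminus\frac{2\pi}M\Z^2$, then $\Psi(p,\alpha)=O(e^{-cn})$.
\end{lem}

\begin{IEEEproof}
Write $\alpha=2\pi(g_1,g_2)/2^d$, where $s<d<D$ and some $g_a$ is odd. Consider the $d$-linear form over $\F_2$
\[
Q(x_1,\dots,x_d)=\sum_{\ell=1}^Ng_{a(\ell)}\,x_{1,\ell}\cdots x_{d,\ell}.
\]
For a subspace $V$, let $\ar(V)$ be the analytic rank of $Q$ on $V^d$, as defined in Lemma \ref{rank}. Taking all the subspaces in \eqref{diff} equal to $\code_S$, we get
\[
\mu(S,\alpha)^{2^d}\leq2^{-\ar(\code_S)}.
\]
It is thus enough to prove that $\ar(\code_S)\geq cN$ with probability $1-O(e^{-cn})$, for $S$ as in Lemma \ref{reduce}.

\emph{The whole code.} Choose a set $P$ of $n_0=\lfloor\delta n/d\rfloor$ symbols in a part with $g_a$ odd. By \eqref{hyp}, $d(k-n_0)\geq(s+1)k-\delta n\geq n$. So the other symbols can be split into sets $P_1,\dots,P_d$ of at most $k-n_0$ symbols each. Let $V_m$ be the subcode vanishing on $P_m$. By the MDS property, it projects onto the $n_0b$ bits of $P$. On $V_1\times\dots\times V_d$, only these bits contribute to $Q$, so there $\E(-1)^Q=(1-2^{1-d})^{n_0b}$. By Lemma \ref{rank},
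\begin{equation}\label{fullrank}
\ar(\code)\geq cN.
\end{equation}

\emph{The shortened code.} Since $\delta^2\leq\delta\sigma_a/2$, we may assume that $S\supseteq S'\cup S''$, where $S'$ and $S''$ are independent, of densities $(1-\delta/2)\sigma_a$ and $\delta^2$ respectively. With probability $1-O(e^{-cn})$, the set $S'$ is spanning; fix such an $S'$. It contains a set $J$ with $\F_2^J\oplus\code=\F_2^N$, and $\code$ projects bijectively onto the bits in the complement $I$ of $J$. For $A\subseteq I$, put $f(A)=\ar(\code_{A\cup J})$. Adding an element to $A$ raises the dimension of $\code_{A\cup J}$ by one. By Lemma \ref{rank}, it raises $f$ by an amount between $0$ and $d$.

Distribute the elements of $I$ independently and uniformly among $I_1,\dots,I_\kappa$, where $\kappa=\lceil d/\delta^2\rceil$. Then $\code=\bigoplus_y\code_{I_y\cup J}$. Expanding each argument along this sum writes $Q$ on $\code^d$ as a sum of $\kappa^d$ forms. The form indexed by $(y_1,\dots,y_d)$ has the analytic rank of $Q$ on $\prod_m\code_{I_{y_m}\cup J}$, which is at most $f(I_{y_1}\cup\dots\cup I_{y_d})$. This union is a random subset of $I$ of density at most $d/\kappa\leq\delta^2$. Subadditivity of the rank and monotonicity of $f$ give
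\[
\ar(\code)\leq\kappa^d\,\E f(I\cap S'').
\]
By \eqref{fullrank} and Lemma \ref{conc}, $f(I\cap S'')\geq cN$ with probability at least $1-e^{-cN}$. Since $(I\cap S'')\cup J\subseteq S$, the same bound holds for $\ar(\code_S)$.
\end{IEEEproof}

Lemma \ref{roots} concerns isolated frequencies. Since it holds for a range of real $p$, analytic continuation extends it to their neighbourhoods.

\begin{lem}\label{continue}
Let $f:\F_2^N\to\mathbb C$ satisfy $\E_p|f(Z)|=O(1)$ and $\E_pf(Z)=O(e^{-cn})$ for all $p\in\Omega_{\delta/2}$. Then there is a constant $c_0>0$ such that
\[
\E_p\bigl[f(Z)e^{\im t\cdot W}\bigr]=O(e^{-cn})\qquad\text{for }p\in\Omega_\delta,\ t\in\mathbb R^2,\ \|t\|\leq c_0/\sqrt b.
\]
\end{lem}

\begin{IEEEproof}
Let the two given bounds be $K$ and $Ke^{-\gamma n}$, and put $\tau=\min(\delta/2,\sqrt\gamma)/\sqrt b$. Fix $p\in\Omega_\delta$, and consider the entire function
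\[
G(x)=K^{-1}e^{-\gamma n/8}\,\E_p\bigl[f(Z)e^{x\cdot(W-\E_pW)}\bigr],\qquad x\in\mathbb C^2.
\]
Let $\|x\|\leq\tau$ and $y=\operatorname{Re}x$. Weighting $\Prob_p$ by $e^{y\cdot(W-\E_pW)}$ gives a multiple of $\Prob_{p'}$, where $p'_a$ is obtained by adding $y_a$ to $\xi_a=\ln(p_a/(1-p_a))$. Both $p_a$ and $h_\infty(p_a)=\log_2(1+e^{-|\xi_a|})$ are $1$-Lipschitz in $\xi_a$, so $p'\in\Omega_{\delta/2}$. By Lemma \ref{conc}, the total mass is at most $e^{N\tau^2/8}\leq e^{\gamma n/8}$. Hence $|G(x)|\leq1$, and $|G(x)|\leq e^{-\gamma n}$ if $x$ is real.

Let $\|t\|\leq\tau/3$. Lemma \ref{twoconst} in the first variable gives $|G(\im t_1,x_2)|\leq e^{-\gamma n/2}$ for all $x_2\in[-\tau,\tau]$. In the second variable it then gives $|G(\im t)|\leq e^{-\gamma n/4}$. So the expectation in the statement has modulus at most $Ke^{-\gamma n/8}$.
\end{IEEEproof}

\begin{prop}\label{allfreq}
If $p\in\Omega_\delta$, then $|\Psi(p,\phi)|\leq e^{-cN\dist{\phi}{M}^2}+O(e^{-cn})$ for all $\phi$.
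\end{prop}

\begin{IEEEproof}
Let $\alpha$ be a point of $\frac{2\pi}L\Z^2$ nearest to $\phi$. If $\alpha\in\frac{2\pi}M\Z^2$, the claim is Lemma \ref{minor}. Otherwise, $f=q^re^{\im\alpha\cdot w}1_{v+\code}$ satisfies the hypotheses of Lemma \ref{continue}, by Corollary \ref{smooth} and Lemma \ref{roots}. So $\Psi(p,\phi)=O(e^{-cn})$ if $\|\phi-\alpha\|\leq c_0/\sqrt b$. In the remaining case $N\dist{\phi}{L}^2\geq c_0^2n$, and Lemma \ref{minor} gives the same bound.
\end{IEEEproof}

When $s=1$, only four frequencies are left, and their contributions can be identified. For $g\in\{0,1\}^2$, let $\one_g$ be the word equal to $g_a$ throughout part $a$. Define
\[
U=\bigl\{u\in\code^\perp:\ |u+\one_g|<\tfrac12\min(k,r)\text{ for some }g\in\{0,1\}^2\bigr\}.
\]
A non-zero word of $\code^\perp$ involves more than $k$ symbols. So each $g$ contributes at most one word to $U$, and $g=(0,0)$ contributes the zero word. Put
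\[
\chi_u(p,\phi)=\E_p\bigl[(-1)^{u\cdot(Z+v)}e^{\im\phi\cdot W}\bigr].
\]
This expectation is a product over the bits. If $u\in U$ corresponds to $g$, at least half of the bits of part $a$ give a factor of modulus $|1-p_a+p_ae^{\im(\phi_a-\pi g_a)}|$. Since $|1-x+xe^{\im t}|^2=1-2x(1-x)(1-\cos t)$, for $p\in\Omega_\delta$ we obtain
\begin{equation}\label{chi}
|\chi_u(p,\phi)|\leq e^{-cN\dist{\phi-\pi g}{1}^2}.
\end{equation}

\begin{prop}\label{four}
If $s=1$ and $p\in\Omega_\delta$, then $\Psi(p,\phi)=\sum_{u\in U}\chi_u(p,\phi)+O(e^{-cn})$ for all $\phi$.
\end{prop}

\begin{IEEEproof}
Fix $g\in\{0,1\}^2$ and let
\[
f(z)=(-1)^{\one_g\cdot z}\sum_{u\in\code^\perp\setminus U}(-1)^{u\cdot(z+v)}.
\]
By Lemma \ref{poisson}, $|f|\leq q^r1_{v+\code}+4$, so $\E_p|f(Z)|=O(1)$. By the same lemma, $\E_p[f(Z)e^{\im t\cdot W}]$ is the value of $\Psi-\sum_{u\in U}\chi_u$ at $\phi=\pi g+t$.

Take $\varepsilon$ as in Corollary \ref{smooth}, so that $|1-2p_a|\leq(1-\delta/4)\varepsilon_a$. Every $u\in\code^\perp\setminus U$ has $|u+\one_g|\geq\delta n/2$. Therefore
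\[
|\E_pf(Z)|\leq(1-\delta/4)^{\delta n/2}\sum_{u\in\one_g+\code^\perp}\varepsilon^u=O(e^{-cn}),
\]
by Lemma \ref{poisson} and Corollary \ref{smooth}. Both estimates also hold on $\Omega_{\delta/2}$. Lemma \ref{continue} now proves the claim for $\dist{\phi}{2}\leq c_0/\sqrt b$. For other $\phi$, all terms are $O(e^{-cn})$, by Proposition \ref{allfreq} and \eqref{chi}.
\end{IEEEproof}

Let $K^m_i(x)$ be the Krawtchouk polynomial, that is, the coefficient of $X^i$ in $(1-X)^x(1+X)^{m-x}$. We arrive at the binary counterpart of \cite[Theorem 6]{LNG}.

\begin{thm}\label{main}
Let $\code$ be an MDS code satisfying \eqref{hyp}, expanded in arbitrary bases. Let $v\in\F_2^N$ and $(i/N_1,j/N_2)\in\Omega_\delta$.
\begin{enumerate}
\item[(a)] If $s=1$, so that $R\geq1/2+\delta$, then
\[
B^i_j(v)=q^{-r}\sum_{u\in U}(-1)^{u\cdot v}K^{N_1}_i(w_1(u))\,K^{N_2}_j(w_2(u))+O(e^{-cn})\,\bar B^i_j.
\]
The sum has at most four terms, and $u=0$ contributes $\bar B^i_j$.
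\item[(b)] For any $s$, let $M=2^s$ and $\rho(i,j)=B^i_j(v)/\bar B^i_j$. Then $\rho(i+M,j)$ and $\rho(i,j+M)$ differ from $\rho(i,j)$ by $O(N^{-1/2})$, and
\[
\frac1{M^2}\sum_{x=0}^{M-1}\sum_{y=0}^{M-1}\rho(i+x,j+y)=1+O(N^{-1/2}).
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Take $p=(i/N_1,j/N_2)$ and put $\Pi(i',j')=\Prob_p(W=(i',j'))$. By Stirling's formula, $\Pi(i,j)\geq c/N$. Taking quotients of consecutive binomial coefficients,
\begin{equation}\label{flat}
\Pi(i+x,j+y)=\Pi(i,j)\bigl(1+O(1/N)\bigr),\qquad0\leq x,y\leq M.
\end{equation}
The coefficients of $e^{\im(i'\phi_1+j'\phi_2)}$ in $\Psi$ and in $\chi_u$ are, respectively,
\[
\Pi(i',j')\rho(i',j')\qquad\text{and}\qquad
\Pi(i',j')(-1)^{u\cdot v}\frac{K^{N_1}_{i'}(w_1(u))K^{N_2}_{j'}(w_2(u))}{\binom{N_1}{i'}\binom{N_2}{j'}}.
\]
Part (a) follows from Proposition \ref{four} by Fourier inversion. The factor $O(N)$ lost on dividing by $\Pi(i,j)$ is absorbed by $e^{-cn}$, thanks to \eqref{hyp}.

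For (b), we integrate over the torus $(\mathbb R/2\pi\Z)^2$. Proposition \ref{allfreq} gives $\int|\Psi|=O(1/N)$, so $\rho=O(1)$ at the points in \eqref{flat}. Let
\[
\Theta(\phi)=\sum_{0\leq x,y\leq M}\vartheta_{xy}\,e^{-\im(x\phi_1+y\phi_2)},\qquad|\vartheta_{xy}|\leq1,
\]
vanish on $\frac{2\pi}M\Z^2\setminus2\pi\Z^2$. Divide the torus into $M^2$ squares centred at the points of $\frac{2\pi}M\Z^2$.

On the square centred at zero, $\Psi-\chi_0=O(e^{-cn})$. For $\|\phi\|\leq c_0/\sqrt b$, this follows from Corollary \ref{smooth} and Lemma \ref{continue} with $f=q^r1_{v+\code}-1$. Elsewhere on that square, it follows from Proposition \ref{allfreq} and \eqref{chi}. On the other squares, $\Theta=O(\dist{\phi}{M})$ and $\chi_0=O(e^{-cn})$. Hence
\[
\int|\Theta|\,|\Psi-\chi_0|=O\Bigl(\int_{\mathbb R^2}\|t\|e^{-cN\|t\|^2}dt\Bigr)+O(e^{-cn})=O(N^{-3/2}).
\]
Taking the Fourier coefficient of $\Theta\cdot(\Psi-\chi_0)$ at $(i,j)$ and using \eqref{flat}, we find
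\[
\sum_{x,y}\vartheta_{xy}\bigl(\rho(i+x,j+y)-1\bigr)=O(N^{-1/2}).
\]
The three claims are the cases $\Theta=e^{-\im M\phi_1}-1$, $\Theta=e^{-\im M\phi_2}-1$ and $\Theta=\sum_{0\leq x,y<M}e^{-\im(x\phi_1+y\phi_2)}$.
\end{IEEEproof}

For the ordinary weight distribution of a primitive RS code, no correction term survives.

\begin{cor}\label{rs}
Let $\code$ consist of the evaluations on $\F_q\setminus\{0\}$ of the polynomials of degree less than $k$, all symbols being expanded in the same arbitrary basis. Suppose that $1/2+\delta\leq R\leq1-\delta$ and $1-2^{R-1}+\delta\leq m/N\leq2^{R-1}-\delta$. Then the number of words of binary weight $m$ in $\code$, and in each of its cosets, is
\[
q^{-r}\binom Nm\bigl(1+O(e^{-cn})\bigr).
\]
\end{cor}

\begin{IEEEproof}
The slope of $h_\infty$ on $[0,1/2]$ exceeds $1$, so $p=(m/N,m/N)\in\Omega_\delta$. The parity of the weight of a symbol is a non-zero $\F_2$-linear form $\xi$ on $\F_q$. The word of a polynomial $f$ has parity $\xi(\sum_{x\neq0}f(x))=\xi(f(0))$. By interpolation, this is not determined by fewer than $k$ symbols of the word. So $g=(1,1)$ contributes nothing to $U$. For $\phi=(t,t)$, the terms with $g=(1,0)$ or $(0,1)$ are $O(e^{-cN})$ by \eqref{chi}. Proposition \ref{four} thus gives $\Psi=\chi_0+O(e^{-cn})$ at these frequencies, and Fourier inversion in $t$ proves the claim.
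\end{IEEEproof}

\begin{rem}\label{even}
The rate $1/2$ in Theorem \ref{main}(a) cannot be lowered, because binary images of RS codes may be doubly even, as in \cite{Pasquier}. Evaluate the polynomials of degree less than $k$ on all of $\F_q$, where $2\leq k\leq q/2$, and use a trace-orthonormal basis, which exists by \cite{SL}. Since $\sum_xf_1(x)f_2(x)=0$ for any two such polynomials, the binary image is self-orthogonal. So $z\mapsto|z|/2\bmod2$ is additive on it. This map is invariant under affine substitutions in $x$. It therefore vanishes on $y(\zeta x)^m+yx^m$ and on $y(x+1)+yx$, for $y\in\F_q$, $\zeta$ primitive and $1\leq m<k$. These polynomials span the code, so all weights are multiples of $4$.

If $i+j\equiv1\pmod4$ and $v=0$, then $\rho$ vanishes on $\{i,i+1\}\times\{j,j+1\}$. Thus (b) fails with $M=2$. Formula (a) fails too, since by \eqref{chi} and the last step of the proof of (b) it would give mean $1+O(N^{-1/2})$ on this set. In particular, $M=4$ is the least power of two which works for $1/3<R\leq1/2$.
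\end{rem}

\section{Weights outside the region}\label{s4}

In this section $R\in(0,1)$ is a limiting rate, $\Lambda$ is computed with this $R$, and \eqref{hyp} is not assumed. If $(i/N_1,j/N_2)\to\omega\in(0,1)^2$, then $N^{-1}\log_2\bar B^i_j$ tends to
\[
\beta(\omega)=R\,h(\omega_1)+(1-R)\,h(\omega_2)-(1-R).
\]
Suppose that $\Lambda(\omega)<0$. Put $\bar\omega_a=\min(\omega_a,1-\omega_a)$, and $\omega_a(t)=\min(1/2,\bar\omega_a/t)$ for $0<t\leq1$. The continuous function $\Lambda(\omega(t))$ equals $R$ for small $t$, and then decreases strictly to $\Lambda(\omega)$. Let $t_*\in(0,1)$ be its only zero, and set
\[
\Gamma(\omega)=t_*\,\beta(\omega(t_*)).
\]
For $0<x\leq1/2$ we have
\begin{equation}\label{legendre}
h(x)=h_\infty(x)+xh'(x),\qquad h'(x)=\log_2\frac{1-x}{x}.
\end{equation}
So the derivative of $t\beta(\omega(t))$ is $\Lambda(\omega(t))$, and the maximum is attained only at $t_*$. Comparing with $t\to0$ and $t=1$ shows that $\Gamma(\omega)>\max(0,\beta(\omega))$.

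\begin{thm}\label{outside}
Let $\omega\in(0,1)^2$ with $\Lambda(\omega)<0$. For any sequence of MDS codes, bases, cosets and weights with $n\to\infty$, $k/n\to R$ and $(i/N_1,j/N_2)\to\omega$,
\[
\limsup\frac1N\log_2B^i_j(v)\leq\Gamma(\omega).
\]
Equality holds for some such sequence with $v=0$ and $b\leq(\log_2n)^2$, in which the codes are generalized RS codes and all the symbols of a code are expanded in the same basis.
\end{thm}

\begin{IEEEproof}
Complementing all the bits of one part only changes the coset, so for the upper bound we may suppose that $\omega=\bar\omega$. Apply Theorem \ref{sandwich} with $\theta_a=\omega_a(t_*)/(1-\omega_a(t_*))$ on part $a$. Then $\E T=r+o(n)$ and $T$ has variance at most $n$, so $\E(T-r)_+=o(n)$. By Lemma \ref{poisson}, $B^i_j(v)\theta_1^i\theta_2^j\leq2^{o(N)}$. The upper limit is therefore at most
\[
-R\,\bar\omega_1\log_2\theta_1-(1-R)\,\bar\omega_2\log_2\theta_2.
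\]
For each $a$, either $\theta_a=1$ or $\bar\omega_a=t_*\omega_a(t_*)$. By \eqref{legendre} and $\Lambda(\omega(t_*))=0$, the last expression equals $\Gamma(\omega)$.

For the construction, fix a rational $t=m'/m\in(0,t_*)$. Let $\eta_a=\omega_a(t)$ if $\omega_a\leq1/2$, and $\eta_a=1-\omega_a(t)$ otherwise. Then $\Lambda(\eta)>0$, and $\omega=t\eta+(1-t)\xi$ with $\xi\in[0,1]^2$. Indeed, $\xi_a=(\omega_a-t/2)_+/(1-t)$ when $\omega_a\leq1/2$, and the other case is symmetric.

Let $n=2^{b_0}$ and $k=\lfloor Rn\rfloor$, and fix a basis of $\F_n$. Choose non-zero $\gamma_1,\gamma_2\in\F_n$ of binary weights $\xi_ab_0+O(1)$. Let $\code_0$ be the $[n,k]$ RS code over $\F_n$, with the symbols of part $a$ multiplied by $\gamma_a$. The constant polynomial $1$ gives a word $z^*\in\code_0$ of relative weights $\xi+o(1)$. By Theorem \ref{main}(b), with suitable $\delta$ and $s$, some pair of weights of relative size $\eta+o(1)$ is shared by $2^{nb_0(\beta(\eta)-o(1))}$ words of $\code_0$.

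Let $\code$ be the span of $\code_0$ over $\F_{n^m}$, which is again a generalized RS code. Expand it in the product of the fixed basis and a basis of $\F_{n^m}$ over $\F_n$. Its binary image is the direct sum of $m$ copies of that of $\code_0$. Choose any of the words just counted in each of the first $m'$ copies, and $z^*$ in the others. This gives $2^{N(t\beta(\omega(t))-o(1))}$ codewords with the same pair of weights, of relative size $\omega+o(1)$. Finally, let $t\to t_*$ slowly enough that the $o(1)$ terms tend to zero and $m\leq b_0$.
\end{IEEEproof}

So, at every point of $(0,1)^2$ with $\Lambda<0$, some MDS codes exceed the estimates of Theorem \ref{main} by a factor exponential in $N$.

\section{Undetected errors}\label{s5}

Suppose that the zero word is sent through a binary symmetric channel of crossover probability $p$, so that $Z$ is received with $p_1=p_2=p$. The decoder corrects up to $t=\lfloor r/2\rfloor$ symbols. In the terminology of \cite{LNG}, a false negative (FN) occurs when $Z$ is a non-zero codeword, and a wrong correction (WC) when the decoder changes $Z$ into a non-zero codeword. Their exact contributions to the iBER are
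\[
P^{\rm bit}_{\rm FN}=\frac1{N_1}\E\bigl[w_1(Z)1_{\code}(Z)\bigr],\qquad
P^{\rm bit}_{\rm WC}=\frac1{N_1}\sum_v\E\bigl[w_1(Z+v)1_{v+\code}(Z)\bigr],
\]
where $v$ runs over the words with between $1$ and $t$ non-zero symbols.

\begin{prop}\label{iber}
Assume \eqref{hyp}, and let $p_*=1-2^{R-1}$.
\begin{enumerate}
\item[(a)] If $p_*+\delta\leq p\leq1/2$, then, for every MDS code and all bases,
\begin{align*}
P^{\rm bit}_{\rm FN}&=\bigl(1+O(e^{-cn})\bigr)\,p\,q^{-r},\\
P^{\rm bit}_{\rm WC}&=\bigl(1+O(e^{-cn})\bigr)\,q^{-r}\sum_{m=1}^t\binom nm(q-1)^m\Bigl(p+\frac{(1-2p)\,mq}{2n(q-1)}\Bigr).
\end{align*}
\item[(b)] Let $\delta\leq p\leq p_*-\delta$. Let $\code$ consist of the evaluations of the polynomials of degree less than $k$ at any $n$ points of $\F_q$, all symbols being expanded in the same basis. Then, for large $n$,
\[
2^{cN}q^{-r}\leq b^{-1}p^n(1-p)^N\leq P^{\rm bit}_{\rm FN}\leq(1-p)^N.
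\]
\end{enumerate}
\end{prop}

\begin{IEEEproof}
In (a), $(p,p)\in\Omega_\delta$. For each bit $\ell$ and each $v$, Lemma \ref{poisson} gives
\[
q^r\,\Prob(Z_\ell\neq v_\ell,\ Z\in v+\code)=\sum_{u\in\code^\perp}\E\bigl[1_{Z_\ell\neq v_\ell}(-1)^{u\cdot(Z+v)}\bigr].
\]
The term $u=0$ is $p+(1-2p)v_\ell\geq\delta$. Any other term has modulus at most $(1-2p)^{|u|-u_\ell}\leq(4/\delta)\varepsilon^u$, so together they are $O(e^{-cn})$ by Corollary \ref{smooth}. Taking $v=0$ gives the first formula. Among the $\binom nm(q-1)^m$ words $v$ with $m$ non-zero symbols, a fraction $mq/(2n(q-1))$ has $v_\ell=1$. Summing over $v$ gives the second formula.

In (b), some constant codeword has exactly one non-zero bit in each symbol. It contributes $b^{-1}p^n(1-p)^{N-n}$, which proves the middle inequality. The first one holds because $(1-p)^N\geq(1+\delta)^Nq^{-r}$ and $b\geq\log_2n$. For the last one, apply Theorem \ref{sandwich} with $\theta=p/(1-p)$. Now $\E T\leq r-\delta n$, so $b\,\E(T-r)_+\leq1$ for large $n$ by Lemma \ref{conc}. Hence $\Prob(Z\in\code\setminus\{0\})\leq(1-p)^N$.
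\end{IEEEproof}

In the symmetric symbol model of \cite{LNG}, the probability of an FN is at most $q^{-r}$, by the monotonicity theorem of Kasami and Lin \cite{KL84}. For the codes in (b), that model therefore underestimates $P^{\rm bit}_{\rm FN}$ by an exponential factor at fixed noise levels below $p_*$, and the threshold in (a) cannot be lowered.

\appendices
\section{Some analytic tools}

We gather here the known facts used above. Averages over finite sets are uniform.

\begin{lem}\label{poisson}
For a subspace $V\subseteq\F_2^N$ and any $v$, we have $|V^\perp|\,1_{v+V}(z)=\sum_{u\in V^\perp}(-1)^{u\cdot(z+v)}$. Moreover, for $\theta\in[0,1]^N$,
\[
\sum_{z\in v+V}\prod_\ell\theta_\ell^{z_\ell}\leq\sum_{z\in V}\prod_\ell\theta_\ell^{z_\ell}.
\]
\end{lem}

\begin{IEEEproof}
The identity is the orthogonality of characters. It turns the left side into $|V^\perp|^{-1}\sum_{u\in V^\perp}(-1)^{u\cdot v}\prod_\ell(1+(-1)^{u_\ell}\theta_\ell)$, and all these products are non-negative.
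\end{IEEEproof}

\begin{lem}\label{conc}
A random bit $X$ satisfies $\E e^{y(X-\E X)}\leq e^{y^2/8}$ for real $y$. If a function $f$ of $m$ independent bits changes by at most $d$ when one bit changes, then, for $x>0$, each of the events $f-\E f\geq x$ and $f-\E f\leq-x$ has probability at most $e^{-2x^2/(md^2)}$.
\end{lem}

\begin{IEEEproof}
These are Hoeffding's lemma and the bounded differences inequality, see \cite{McD}.
\end{IEEEproof}

\begin{lem}\label{twoconst}
Let $G$ be entire, with $|G|\leq1$ on the disc $|x|\leq\tau$ and $|G|\leq\eta\leq1$ on $[-\tau,\tau]$. Then $|G(\im t)|\leq\eta^{1/2}$ for $-\tau/3\leq t\leq\tau/3$.
\end{lem}

\begin{IEEEproof}
Apply the two-constants theorem \cite[Section 4.3]{Ransford} to $\ln|G|$ on a half-disc. The harmonic measure of the diameter at $\im t$ is $1-\frac4\pi\arctan(|t|/\tau)\geq1/2$.
\end{IEEEproof}

\begin{lem}\label{cs}
Let $F$ be a complex function on a coset of $V\subseteq\F_2^N$, let $V_1,\dots,V_d$ be subspaces of $V$, and put $\Delta_xF(z)=F(z)\overline{F(z+x)}$. Then
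\[
|\E_zF(z)|^{2^d}\leq\E_{x_1\in V_1,\dots,x_d\in V_d}\E_z\,\Delta_{x_1}\cdots\Delta_{x_d}F(z).
\]
\end{lem}

\begin{IEEEproof}
By Cauchy--Schwarz, $|\E_zF(z)|^2\leq\E_z|\E_{x\in V_1}F(z+x)|^2=\E_{x\in V_1}\E_z\Delta_xF(z)$. Square, apply Cauchy--Schwarz in $x$, and repeat with $V_2,\dots,V_d$.
\end{IEEEproof}

\begin{lem}\label{rank}
Let $d\geq2$. For a $d$-linear form $Q$ on a product of finite binary spaces, define its analytic rank by $\ar Q=-\log_2\E(-1)^Q$. Then $\ar(Q+Q')\leq\ar Q+\ar Q'$. Restricting one argument to a subspace does not increase the rank, and restricting it to a hyperplane lowers the rank by at most one.
\end{lem}

\begin{IEEEproof}
Subadditivity is due to Lovett \cite[Theorem 1.5]{Lovett}. It is stated there for equal spaces, to which we reduce by composing the arguments with linear surjections. Next, $\E(-1)^Q$ is the probability that the linear form $Q(\cdot,x_2,\dots,x_d)$ vanishes, and restricting the first argument cannot decrease it. Finally, let $\xi$ be a linear form with $\xi(y)=1$, and write
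\[
Q=Q(x_1+\xi(x_1)y,x_2,\dots,x_d)+\xi(x_1)\,Q(y,x_2,\dots,x_d).
\]
The first summand has the rank of the restriction to $\ker\xi$. The second vanishes when $\xi(x_1)=0$, and its sign has non-negative mean when $\xi(x_1)=1$, so its rank is at most one.
\end{IEEEproof}

\end{document}
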